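\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Sub-Nyquist Radar with Range Migration:\\ The Exact Number of Pulses for Stable Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many pulses a sub-Nyquist radar needs in order to recover every scene of at most $L$ off-grid point targets. Bar-Ilan and Eldar showed that $2L$ pulses and $4L^2$ samples are necessary when target delays are modeled as constant. We show that the count changes order once the delays are allowed to migrate. For constant-velocity targets in a bounded unambiguous region, with motion during a single pulse neglected, $2L$ consecutive Fourier coefficients from each of $\lceil 2\sqrt{2L+1}\,\rceil-2$ equally spaced pulses determine the scene. Recovery is also stable, in the sense that every smooth linear statistic of the scene is a Lipschitz function of the samples. We do not estimate the Lipschitz constant. For stable recovery with the same coefficients in every pulse, both counts are exactly optimal, for every $L$ and over all pulse schedules. The proof rests on a $2$-adic estimate for the rank of a moment matrix. It also shows that two distinct finite planar sets with equal X-rays in $m$ rational directions each have at least $(1/9-o(1))m^2$ points, where the best bound known to us was $m+1$.
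\end{abstract}

\section{Introduction}

We study the number of samples required by a monostatic pulse-Doppler radar whose receiver extracts a few Fourier coefficients, or Xamples, from each echo. The scene holds at most $L$ point targets. Their amplitudes are arbitrary complex numbers, and their delays and Doppler frequencies obey no grid or separation condition.

Bar-Ilan and Eldar \cite{BE} introduced Doppler focusing for this receiver. They also proved that perfect recovery takes at least $2L$ coefficients per pulse and at least $2L$ pulses, and concluded that neither resource can substitute for the other. The resulting figure of $4L^2$ samples has become a standard benchmark \cite{ME}. Letting the coefficients vary from pulse to pulse lowers the total to $O(L\log L)$ \cite{DKP}, but the number of pulses stays linear in $L$.

The bound on the number of pulses comes from targets that share a delay. In the model of \cite{BE} they share it forever, since the narrowband assumption freezes each delay over the coherent processing interval (CPI). Targets with different velocities in fact drift apart. This effect is called range migration, and is usually treated as a distortion to be compensated \cite{Keystone}. Our purpose is to find how far it can lower the number of pulses.

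With migration, each pulse observes a different projection of the delay-velocity plane. A classical argument then shows that $L+1$ pulses suffice \cite{Renyi,Heppes}, and for some pulse schedules this cannot be improved. We show that the ordinary uniform schedule does far better, for an arithmetic reason: half of its pulse times are even and half are odd.

Our results, all but the last under the model of Section~\ref{sec:model}, are the following.
\begin{enumerate}
\item \textbf{Few pulses suffice.} With $2L$ consecutive coefficients per pulse,
\begin{equation}\label{eq:Pstar}
P_L=\big\lceil 2\sqrt{2L+1}\,\big\rceil-2\sim\sqrt{8L}
\end{equation}
equally spaced pulses give perfect recovery. Recovery is stable in the Lipschitz sense of \eqref{eq:stable} below, with an unspecified constant.
\item \textbf{A matching lower bound.} No schedule of fewer than $P_L$ pulses gives stable recovery. When all pulses use the same coefficients, the minimal number of samples for stable recovery is exactly $2LP_L\sim4\sqrt2\,L^{3/2}$.
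\item \textbf{Staggered pulses.} With the same $2L$ coefficients, $3\sqrt L+O(\log L)$ pulses suffice for every schedule whose times lie on a common clock grid, however fine.
\item \textbf{Discrete tomography.} Two distinct finite planar sets with equal X-rays in $m$ rational directions have $\Omega(m^2)$ points. The bounds of \cite{AL} on the smallest such sets are $m+1$ from below, for $m\ge7$, and $O(m^{3+\epsilon})$ from above.
\end{enumerate}
If only uniqueness is required, we do not determine the exact number of equally spaced pulses. It lies between $(12L)^{1/3}-O(1)$ and $P_L$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:ghost} relates invisible scenes to the rank of a binary form, and Section~\ref{sec:rank} bounds that rank. Section~\ref{sec:recovery} derives the recovery theorems. Section~\ref{sec:compare} compares them with earlier work and credits the tools we borrow.

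We write $j=\sqrt{-1}$, and $\mu(\varphi)=\int\varphi\,d\mu$ for a measure $\mu$. For a multi-index $\beta=(\beta_1,\beta_2)$ we put $|\beta|=\beta_1+\beta_2$. A \emph{form} is a homogeneous polynomial in two variables. Throughout,
\begin{equation}\label{eq:N}
N(P)=\left\lfloor\frac{(P+2)^2}{4}\right\rfloor
=\big(\lfloor P/2\rfloor+1\big)\big(\lceil P/2\rceil+1\big),
\end{equation}
so that $N(P)>2L$ if and only if $P\ge P_L$.

\section{Radar Model}\label{sec:model}

The radar sends a known pulse $h(t)$, with Fourier transform $H(\omega)$, on a carrier of frequency $f_c$. The $P$ pulses leave at distinct times $t_0\tau,\dots,t_{P-1}\tau$, and each echo is observed for $\tau$ seconds. The \emph{uniform} schedule $t_p=p$ is the one used in \cite{BE}.

Target $\ell$ has amplitude $\alpha_\ell$, initial delay $\tau_\ell$ and Doppler frequency $\nu_\ell$. In $\tau$ seconds its delay changes by $u_\ell=\nu_\ell\tau/(2\pi f_c)$. We assume the following.
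\begin{enumerate}
\item[\textbf{M1.}] Amplitudes and velocities are constant over the CPI, and motion during a single pulse is neglected.
\item[\textbf{M2.}] The pairs $(\tau_\ell,u_\ell)$ are distinct points of a fixed compact axis-parallel rectangle $\Omega$ with nonempty interior. For $(x,u)\in\Omega$, every delay $x+t_pu$ lies in $[0,\tau)$ and the echo falls inside its observation window.
\item[\textbf{M3.}] The receiver takes the same finite set $\kappa\subset\mathbb Z$ of Fourier coefficients from each echo, and $H(2\pi k/\tau)\ne0$ for $k\in\kappa$.
\end{enumerate}
The rectangle $\Omega$ may be arbitrarily small, so the targets need not be fast. With time measured from the departure of pulse $p$, its baseband echo is
\begin{equation}\label{eq:echo}
r_p(t)=\sum_{\ell}\alpha_\ell\,h(t-\tau_\ell-t_pu_\ell)\,e^{-j\nu_\ell t_p\tau}.
\end{equation}
For the uniform schedule, deleting $t_pu_\ell$ from the argument of $h$ gives the model of \cite{BE}.

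We identify the scene with the measure
\[
\mu=\sum_\ell a_\ell\,\delta_{(\tau_\ell,u_\ell)},\qquad a_\ell=\alpha_\ell e^{j2\pi f_c\tau_\ell}.
\]
Put $\omega_k=2\pi(f_c+k/\tau)$. Dividing the $k$th Fourier coefficient of \eqref{eq:echo} by $H(2\pi k/\tau)/\tau$ gives the normalized Xample
\begin{equation}\label{eq:xample}
c_p[k]=\sum_\ell a_\ell\,e^{-j\omega_k(\tau_\ell+t_pu_\ell)}.
\end{equation}
Let $\mathbf c(\mu)$ be the vector of these $P|\kappa|$ numbers.

Recovery is \emph{perfect} if $\mathbf c$ is injective on scenes of at most $L$ targets. It is \emph{stable} if for every smooth $\varphi:\mathbb R^2\to\mathbb C$ there is a finite $C_\varphi$ such that
\begin{equation}\label{eq:stable}
|\mu(\varphi)-\mu'(\varphi)|\le C_\varphi\,\|\mathbf c(\mu)-\mathbf c(\mu')\|_2
\end{equation}
for all scenes $\mu,\mu'$ of at most $L$ targets. The constant may depend on $L$, $\Omega$ and the radar, but not on how close the targets are. Stable recovery implies perfect recovery. It also implies that the Xamples of any further pulses are Lipschitz functions of those already taken.

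\section{Ghost Scenes and Rank}\label{sec:ghost}

The difference $\sigma$ of two scenes has at most $2L$ atoms. Consider its Laplace transform
\[
f_\sigma(\xi,\eta)=\int e^{\xi x+\eta u}\,d\sigma(x,u).
\]
By \eqref{eq:xample}, pulse $p$ samples $f_\sigma$ on the line $\eta=t_p\xi$ in $\mathbb C^2$. We call these the \emph{pulse lines}. A nonzero $\sigma$ is a \emph{ghost} if $f_\sigma$ vanishes on all of them, that is, if its projections under all the maps $(x,u)\mapsto x+t_pu$ vanish.

We need a substitute for the number of atoms that survives when atoms collide. For an entire function $f$ on $\mathbb C^2$, let $\rk f$ be the dimension of the span of $f$ and all its partial derivatives. Equivalently, it is the rank of the infinite matrix
\begin{equation}\label{eq:hankel}
\big(\partial^{\beta+\gamma}f(0)\big)_{\beta,\gamma}.
\end{equation}
An invertible linear change of variables does not alter the rank. If $\sigma$ has $n$ atoms, then $\rk f_\sigma\le n$.

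\begin{lemma}\label{lem:lowest}
Let $f\ne0$ be entire, and let $F$ be the nonzero homogeneous part of lowest degree in its Taylor series at $0$. Then $\rk f\ge\rk F$. If $f$ vanishes on the pulse lines, then $\prod_p(\eta-t_p\xi)$ divides $F$.
\end{lemma}

\begin{proof}
Choose derivatives $\partial^\beta F$ that form a basis of the span of all derivatives of $F$. Take a nontrivial combination of the corresponding $\partial^\beta f$, and let $b$ be the largest $|\beta|$ with a nonzero coefficient. Its homogeneous part of degree $\deg F-b$ is a nontrivial combination of basis elements, and so is nonzero. This proves the inequality. If $f$ vanishes on a line through the origin, then so does each of its homogeneous parts.
\end{proof}

It remains to show that a form with many rational roots has large rank. Real roots are not enough. Give the vertices of a regular $2P$-gon alternating signs. Its projections along the $P$ edge directions vanish, so it is a ghost with only $2P$ atoms for a schedule of the type $t_p=\tan(\theta+\pi p/P)$.

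\section{A $2$-Adic Rank Bound}\label{sec:rank}

\subsection{The Dominant Moment}

Let $v$ be the $2$-adic valuation, so that $v(2)=1$ and $v(0)=\infty$. Each argument below involves finitely many complex numbers. The field they generate embeds in an algebraic closure of $\mathbb Q_2$, and this extends $v$ to them. We have $v(yz)=v(y)+v(z)$ and $v(y+z)\ge\min(v(y),v(z))$, with equality when $v(y)\ne v(z)$. We also use a standard consequence of Kummer's theorem:
\begin{equation}\label{eq:kummer}
v\binom ns\le\log_2 n\qquad(1\le s\le n).
\end{equation}

Write a nonzero form of degree $D$ as
\[
F(\xi,\eta)=\sum_{i=0}^D\binom Di m_i\,\xi^{D-i}\eta^i ,
\]
and scale it so that $\min_i v(m_i)=0$. Let $J$ be the largest index with $v(m_J)=0$, and let $I=D-J$. The first lemma says that $F$ has at least the rank of the monomial $\xi^I\eta^J$. The second locates $I$ and $J$ from the roots of $F$.

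\begin{lemma}\label{lem:box}
$\rk F\ge(I+1)(J+1)$.
\end{lemma}

\begin{proof}
For $\beta,\gamma\in\{0,\dots,I\}\times\{0,\dots,J\}$, let
\[
\mathbf M_{\beta\gamma}=\frac1{D!}\,\partial^{\beta+(I,J)-\gamma}F(0).
\]
Up to scaling and column order, this is a submatrix of \eqref{eq:hankel}. The entry is zero unless $|\beta|=|\gamma|$, and then it equals $m_{J+\beta_2-\gamma_2}$. All entries therefore have $v\ge0$. Diagonal entries have $v=0$, and entries with $\beta_2>\gamma_2$ have $v>0$.

Consider a nonzero term of $\det\mathbf M$ other than the diagonal one. In each of its factors $|\beta|=|\gamma|$, so the differences $\beta_2-\gamma_2$ are not all zero. They sum to zero, so one is positive and the term has $v>0$. Hence $v(\det\mathbf M)=0$, and $\mathbf M$ is nonsingular.
\end{proof}

\begin{lemma}\label{lem:roots}
Let $\lambda>0$.

(a) Suppose $F$ is divisible by a product of $A$ factors $\eta-t\xi$, each with $v(t)\ge\lambda$. If $J<A$, there is an integer $s$ with $A-J\le s\le I$ and
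\begin{equation}\label{eq:left}
\lambda s<v\binom{J+s}{s}-v\binom Is.
\end{equation}

(b) Suppose $F$ is divisible by a product of $B$ factors $\xi-t\eta$, each with $v(t)\ge\lambda$. If $I<B$, there is an integer $s$ with $B-I\le s\le J$ and
\begin{equation}\label{eq:right}
\lambda s\le v\binom{I+s}{s}-v\binom Js.
\end{equation}
\end{lemma}

\begin{proof}
For a nonzero form $G=\sum_i g_i\xi^{\deg G-i}\eta^i$, call $v(g_i)+\lambda i$ the weight of index $i$. Let $T(G)$ be the largest index of least weight. Then $T(GG')=T(G)+T(G')$, as in Gauss's lemma. Indeed, no term of the expanded product has weight below the sum of the two least weights. At index $T(G)+T(G')$ exactly one term attains this sum, and at larger indices none does.

Each factor in (a) has $T=1$, so $T(F)\ge A$. Put $s=T(F)-J$. Comparing the weights of $J+s$ and $J$ gives
\[
v\binom D{J+s}+v(m_{J+s})+\lambda s\le v\binom DJ .
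\]
Here $v(m_{J+s})>0$ by the choice of $J$. The identity $\binom D{J+s}\binom{J+s}s=\binom DJ\binom Is$ now yields \eqref{eq:left}. Part (b) follows by exchanging $\xi$ and $\eta$. There we know only that $v(m_{J-s})\ge0$, so the inequality is not strict.
\end{proof}

\subsection{Uniform Pulses}

\begin{theorem}\label{thm:uniform}
Let $P\ge1$. A nonzero entire function that vanishes on the lines $\eta=p\xi$, $0\le p<P$, has rank at least $N(P)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lowest} it suffices to treat a nonzero form $F$ divisible by $\prod_p(\eta-p\xi)$. Let its degree be $P+d$.

\emph{Case 1: $d\ge1$.} Change variables linearly so that line $p$ is spanned by $(p,1-p)$. For odd $p$ this gives a factor $\eta-t\xi$ with $t=(1-p)/p$. For even $p$ it gives a factor $\xi-t\eta$ with $t=p/(1-p)$. In both cases $v(t)\ge1$. Thus Lemma~\ref{lem:roots} applies with $\lambda=1$, $A=\lfloor P/2\rfloor$ and $B=\lceil P/2\rceil$. By Lemma~\ref{lem:box} and \eqref{eq:N}, it is enough to show that
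\[
\Delta=(I+1)(J+1)-(A+1)(B+1)\ge0.
\]
This is clear if $J\ge A$ and $I\ge B$.

Suppose $J=A-b$ with $b\ge1$. Then $I=B+b+d$, and
\[
\Delta=d(J+1)-b(b+B-A).
\]
Take $s\ge b$ as in \eqref{eq:left}. Then $v\binom{J+s}s\ge s+1$, so $J+s\ge2^{s+1}$ by \eqref{eq:kummer}. Therefore
\[
\Delta\ge J+1-s(s+1)\ge2^{s+1}+2-(s+1)^2>0.
\]

Suppose instead that $I=B-b$ with $b\ge1$. Then $J=A+b+d$, and
\begin{equation}\label{eq:delta}
\Delta=d(I+1)-b(b+A-B).
\end{equation}
Assume $\Delta<0$, and take $s\ge b$ as in \eqref{eq:right}. Then $I+1<s^2$, and $2^s$ divides $\binom{I+s}s$. By \eqref{eq:kummer},
\[
2^s\le I+s\le s^2+s-2 .
\]
This leaves seven possibilities:
\[
\begin{array}{c|c|c}
s&I+s&\binom{I+s}{s}\\ \hline
2&4&6\\
3&8,\ 9,\ 10&56,\ 84,\ 120\\
4&16,\ 17,\ 18&1820,\ 2380,\ 3060
\end{array}
\]
Only $56$ and $120$ are divisible by $2^s$, and both have valuation exactly $3$. So $s=3$ and $I\in\{5,7\}$, and \eqref{eq:right} forces $\binom J3$ to be odd. Since $I+1\ge6$ and $b\le3$, the quantity \eqref{eq:delta} is negative only if $b=3$, $A=B$ and $d=1$. Then $J=I+7\in\{12,14\}$. But $\binom{12}3=220$ and $\binom{14}3=364$ are even, a contradiction.

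\emph{Case 2: $d=0$.} We may take $F=\prod_p(\eta-p\xi)$. Let $Z$ be a sum of $P+1$ independent real random variables with density $\frac\pi2\operatorname{sech}^2(\pi y)$. Each has characteristic function $(w/2)/\sinh(w/2)$. Put $t=z+(P-1)/2$. The substitution $y=e^w-1$ gives
\begin{align*}
\frac{\mathbb E(z+jZ)^P}{P!}
&=\operatorname*{Res}_{w=0}\frac{e^{zw}}{(2\sinh(w/2))^{P+1}}\\
&=\operatorname*{Res}_{y=0}\frac{(1+y)^t}{y^{P+1}}=\binom tP .
\end{align*}
After a shear of the variables, therefore, $F=\mathbb E(\eta+jZ\xi)^P$.

The matrix \eqref{eq:hankel} of this form splits into blocks with $|\beta|=i$ and $|\gamma|=P-i$. Block $i$ has entries
\[
P!\,j^{a+b}\,\mathbb EZ^{a+b},\qquad 0\le a\le i,\quad 0\le b\le P-i.
\]
Since $Z$ has a density, its square moment matrices are positive definite. So block $i$ has rank $\min(i,P-i)+1$. These ranks sum to $N(P)$.
\end{proof}

\subsection{Staggered Pulses}

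\begin{theorem}\label{thm:rational}
Let $t_0,\dots,t_{P-1}$ be distinct rational numbers. A nonzero entire function that vanishes on the pulse lines has rank at least
$\frac29P^2-\frac43P\log_2P$.
\end{theorem}

\begin{proof}
The claim is trivial for $P\le2$, so let $P\ge3$. By Lemma~\ref{lem:lowest} we may treat a form $F$, and by rescaling $\eta$ we may take the $t_p$ to be integers.

Start from $\mathbb Z$, and repeatedly pass from a residue class modulo $2^{q-1}$ to whichever of its two subclasses modulo $2^q$ holds more of the $t_p$. Stop at the first class, say $c$ modulo $2^q$, that holds at most $2P/3$ of them. It holds $A\ge P/3$ of them and omits $B\ge P/3$. Use $(\eta-c\xi)/2^{q-1/2}$ as the new second variable. Now $A$ of the slopes have $v\ge1/2$ and the other $B$ have $v\le-1/2$. Lemma~\ref{lem:roots} applies with $\lambda=1/2$.

Suppose $b=A-J\ge4$. By \eqref{eq:left} and \eqref{eq:kummer}, some $s\ge b$ satisfies $2^{s/2}-s\le J$. The left side increases for $s\ge4$, so $2^{b/2}\le J+b\le P$. Since $3\le2\log_2P$, we have $A-J\le2\log_2P$ in every case. The same holds for $B-I$.

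Thus $I,J\ge y:=P/3-2\log_2P$. There is nothing to prove if $y\le0$. Otherwise $(I-y)(J-y)\ge0$ and $I+J\ge P$ give $IJ\ge y(P-y)\ge2Py/3$. Lemma~\ref{lem:box} completes the proof.
\end{proof}

\section{Delay-Doppler Recovery}\label{sec:recovery}

We first turn the rank bounds into stability. We then build nearly invisible scenes showing that $N(P)$ cannot be improved, and combine the two.

\subsection{From Rank to Stability}

\begin{lemma}\label{lem:stable}
Suppose that every nonzero entire function vanishing on the pulse lines has rank greater than $2L$, and that $\kappa$ contains $2L$ consecutive integers. Then recovery is stable.
\end{lemma}

\begin{proof}
Put $n=2L$. For a measure $\sigma$ with at most $n$ atoms in $\Omega$, let
\[
M(\sigma)=\max_{0\le a,b<n}|\sigma(x^au^b)|.
\]
Interpolate a smooth $\varphi$ on the product grid formed by the coordinates of the atoms, using Newton's formula in each variable. The interpolant has degree less than $n$ in each variable and agrees with $\varphi$ on the atoms. Divided differences are bounded by derivatives, so
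\begin{equation}\label{eq:newton}
|\sigma(\varphi)|\le C\,M(\sigma)\max_{0\le a,b<n}\ \sup_\Omega|\partial_x^a\partial_u^b\varphi|,
\end{equation}
where $C$ depends only on $n$ and $\Omega$. It therefore suffices to show that $\|\mathbf c(\sigma)\|_2$ is bounded away from zero when $M(\sigma)=1$.

Suppose that $M(\sigma_i)=1$ and $\mathbf c(\sigma_i)\to0$. Pad each $\sigma_i$ to $n$ atoms with zero amplitudes. By \eqref{eq:newton}, the functions $f_{\sigma_i}$ are locally uniformly bounded on $\mathbb C^2$. Along a subsequence they converge locally uniformly to an entire function $f$, and the atoms converge to points $(x_\ell,u_\ell)\in\Omega$. Some derivative of $f$ at $0$ has modulus $1$, so $f\ne0$. The minors of \eqref{eq:hankel} pass to the limit, so $\rk f\le n$.

Fix $p$, and put $g(\xi)=f(\xi,t_p\xi)$ and $y_\ell=x_\ell+t_pu_\ell$. The differential equations satisfied by $f_{\sigma_i}(\xi,t_p\xi)$ converge to
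\[
\prod_{\ell=1}^n\Big(\frac d{d\xi}-y_\ell\Big)g=0 .
\]
Hence $g(\xi)=\sum_yQ_y(\xi)e^{y\xi}$, where $y$ runs over the distinct $y_\ell$ and $\deg Q_y$ is less than the multiplicity of $y$.

The sequence $k\mapsto g(-j\omega_k)$ satisfies a linear recurrence of order $n$ with nonzero characteristic roots $e^{-j2\pi y/\tau}$. It has $n$ consecutive zeros, so it vanishes identically. By \textbf{M2}, distinct $y$ give distinct roots, and so every $Q_y$ is zero. Thus $f$ vanishes on all pulse lines, which contradicts $\rk f\le2L$.
\end{proof}

\subsection{Nearly Invisible Scenes}

We use the following theorem of Sylvester and Macaulay \cite[Sec.~1.3]{IK}. Let $F$ be a nonzero real form of degree $P$. The ideal of all $g\in\mathbb R[x,u]$ with $g(\partial_\xi,\partial_\eta)F=0$ is generated by two coprime forms $g_1,g_2$ whose degrees satisfy $d_1+d_2=P+2$. Its codimension in $\mathbb R[x,u]$ is $d_1d_2$.

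\begin{lemma}\label{lem:near}
Let $F$ be a nonzero real form of degree $P\ge1$. There is a measure $\sigma$ on $\mathbb R^2$ with at most $N(P)$ atoms such that $f_\sigma$ equals $F$ plus terms of degree greater than $P$.
\end{lemma}

\begin{proof}
Up to scalars, factor $g_1$ and $g_2$ into real linear forms $l$ and positive definite quadratic forms $q$ of determinant one. Replace each $l$ by $l-c$ and each $q$ by $q-1-c$, with a separate small constant $c$ for each factor. We obtain polynomials $G_1,G_2$ whose parts of highest degree are $g_1,g_2$. Their zero sets are unions of lines and ellipses.

Take one curve from $G_1$ and one from $G_2$, first with both constants zero. Since $g_1$ and $g_2$ are coprime, two such lines meet in one point. A line and an ellipse meet in two points. Two ellipses can be written in suitable coordinates as $x^2+u^2=1$ and $\theta x^2+u^2/\theta=1$ with $\theta\ne1$, so they meet in four points. All these intersections are real and transversal, and they persist for small constants.

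Choose the constants one at a time, so that each new curve differs from the earlier ones and avoids their finitely many intersection points. Then $G_1$ and $G_2$ have a set $X$ of exactly $d_1d_2$ common real zeros, and $d_1d_2\le N(P)$.

The parts of highest degree of the polynomials vanishing on $X$ span an ideal of codimension $|X|$. It contains $(g_1,g_2)$, which has the same codimension, so the two ideals are equal. Consequently, if $\deg g\le P$ and $g$ vanishes on $X$, then $(g(\partial)F)(0)=0$. On polynomials of degree at most $P$, the functional $g\mapsto(g(\partial)F)(0)$ thus depends only on the values of $g$ on $X$. It is represented by a measure $\sigma$ on $X$, and $\partial^\beta f_\sigma(0)=\partial^\beta F(0)$ for $|\beta|\le P$.
\end{proof}

\subsection{Minimal Number of Samples}

\begin{theorem}\label{thm:main}
Assume \textbf{M1}--\textbf{M3}, and let $L\ge1$.

(a) For the uniform schedule, recovery is stable, and hence perfect, if $P\ge P_L$ and $\kappa$ contains $2L$ consecutive integers.

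(b) For every real schedule and every $\kappa$, stable recovery requires $P\ge P_L$ and $|\kappa|\ge2L$.

The minimal number of samples for stable recovery is therefore $2LP_L$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:uniform} and Lemma~\ref{lem:stable}.

For (b), note that a measure with at most $2L$ atoms in $\Omega$ is a difference of two scenes. If $|\kappa|<2L$, take $2L$ points of $\Omega$ with a common $u$ and distinct delays $x_\ell$. Some nonzero vector $(a_\ell)$ satisfies $\sum_\ell a_\ell e^{-j\omega_kx_\ell}=0$ for all $k\in\kappa$. All Xamples of this measure vanish, so recovery is not even perfect. This is the argument of \cite{BE}.

Now let $P<P_L$, so that $N(P)\le2L$. Apply Lemma~\ref{lem:near} to $F=\prod_p(\eta-t_p\xi)$, obtaining $\sigma=\sum_za_z\delta_z$. Fix an interior point $z_0$ of $\Omega$ and put
\[
\sigma_\epsilon=\epsilon^{-P}\sum_za_z\,\delta_{z_0+\epsilon z}.
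\]
For small $\epsilon$ this is a difference of two scenes. By Taylor's theorem, every smooth $\varphi$ satisfies
\[
\lim_{\epsilon\to0}\sigma_\epsilon(\varphi)=\Big(\prod_p(\partial_u-t_p\partial_x)\,\varphi\Big)(z_0).
\]
The operator annihilates every smooth function of $x+t_pu$, so $\mathbf c(\sigma_\epsilon)\to0$. For $\varphi=u^P$ the limit is $P!$. Hence \eqref{eq:stable} fails.
\end{proof}

Theorem~\ref{thm:rational} and Lemma~\ref{lem:stable} give the corresponding statement for staggered pulses.

\begin{corollary}
Assume \textbf{M1}--\textbf{M3}. Let the $t_p$ be rational, and let $\kappa$ contain $2L$ consecutive integers. Recovery is stable if $P^2-6P\log_2P>9L$. Thus $3\sqrt L+O(\log L)$ pulses suffice.
\end{corollary}

The lower bound on $P$ in Theorem~\ref{thm:main} concerns stability. For perfect recovery we have only the standard product ghost (see \cite{HT,AL}). Expand $\prod_{p=0}^{P-1}(1-UY^{-p})$, and place the coefficient of $Y^aU^b$ at the point $(a,b)$. The product vanishes when $U=Y^p$, so this is a ghost for the uniform schedule. For each $b$ at most $b(P-b)+1$ values of $a$ occur, which gives at most $(P^3+5P+6)/6$ atoms. A shrunken translate fits in $\Omega$. Perfect recovery with uniform pulses therefore requires $P^3+5P+6>12L$.

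\subsection{Practical Considerations}

Theorem~\ref{thm:main} does not contradict \cite[Thm.~1]{BE}, which is correct in its own model. It shows that the requirement $P\ge2L$ depends on freezing the delays. When migration is slight, the two models produce nearly the same Xamples, and one should expect $C_\varphi$ to be very large for $P<2L$. Our compactness argument gives no value for this constant. We make no claim about performance at a given signal-to-noise ratio, and we give no efficient recovery algorithm.

\section{Comparison to Previous Approaches}\label{sec:compare}

\subsection{Number of Pulses}

Identification from projections also arises for moving spikes in imaging \cite{AARW} and for radar with several chirp rates \cite{HBC}. The general guarantee goes back to R\'enyi \cite{Renyi} and Heppes \cite{Heppes}, and in our terms reads as follows. Every supporting line of a ghost in one of the $P$ projection directions contains two atoms. For $P\ge2$ the convex hull therefore has at least $2P$ vertices, so $L+1$ pulses give perfect recovery. The regular polygon of Section~\ref{sec:ghost} shows that this is sharp for some schedules. Table~\ref{tab} compares the counts.

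\begin{table}[t]
\centering
\caption{Pulses for $L$ targets, with $2L$ Xamples per pulse}
\label{tab}
\begin{tabular}{l|rrrrr}
$L$&5&10&50&100&1000\\ \hline
Frozen delays, necessary \cite{BE}&10&20&100&200&2000\\
Migration, sufficient \cite{Renyi}&6&11&51&101&1001\\
Migration, uniform, $P_L$&5&8&19&27&88
\end{tabular}
\end{table}

Matou\v sek, P\v r\'iv\v etiv\'y and \v Skovro\v n \cite{MPS} showed that almost every choice of $P$ real directions determines all unweighted sets of up to $2^{cP/\log P}$ points. That result does not cover the uniform schedule. Theorem~\ref{thm:main}(b) shows that, for stable recovery with arbitrary amplitudes, generic times save no pulse over uniform ones.

\subsection{Discrete Tomography}

The X-ray of a finite set in a given direction counts its points on each line with that direction. Alpers and Larman \cite{AL} studied the least size $\psi(m)$ of two distinct subsets of $\mathbb Z^2$ with equal X-rays in some $m$ lattice directions. They proved that $\psi(m)=O(m^{3+\epsilon})$ and that $\psi(m)\ge m+1$ for $m\ge7$. We know of no earlier superlinear lower bound.

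\begin{corollary}
If two distinct finite subsets of $\mathbb R^2$ have equal X-rays in $m$ pairwise nonparallel rational directions, then each has at least $\frac19m^2-\frac23m\log_2m$ points.
\end{corollary}

\begin{proof}
After a rational change of coordinates, the projections are $x+t_pu$ with distinct rational $t_p$. The two sets have the same size $n$, and the difference of their counting measures is a ghost with at most $2n$ atoms. Apply Theorem~\ref{thm:rational} to its Laplace transform.
\end{proof}

\subsection{Origin of the Tools}

Passing to the lowest homogeneous part of an exponential sum is the least-term construction of de Boor and Ron \cite{dBR}. Counting derivatives is the catalecticant method \cite{IK}, known in complexity theory as the method of partial derivatives \cite{NW}. The use of a $2$-adic valuation on a problem over the reals follows Monsky \cite{Monsky}. Lemma~\ref{lem:roots} is in the spirit of Lenstra's Newton polygon bounds for the roots of sparse polynomials \cite{Lenstra}. Gardner and Gritzmann \cite{GG} brought $p$-adic valuations to discrete tomography, applying them to cross-ratios in order to treat convex lattice sets. The residue formula in the proof of Theorem~\ref{thm:uniform} is a classical identity for higher-order Bernoulli polynomials \cite{Norlund}. What we add is the combination of Lemmas~\ref{lem:box} and~\ref{lem:roots}, by which two $2$-adic clusters of roots force quadratic rank, and the recovery thresholds that follow from it.

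\section{Conclusion}

For constant-velocity targets under \textbf{M1}--\textbf{M3}, range migration lowers the number of pulses a sub-Nyquist radar needs from $2L$ to $\lceil2\sqrt{2L+1}\,\rceil-2$. This number is exact for stable recovery in the sense of \eqref{eq:stable}, and the uniform pulse train attains it.

Three questions remain open. The smallest ghost for $P$ uniform pulses has between $N(P)$ and $(P^3+5P+6)/6$ atoms, and its size would settle the count for perfect recovery. The growth of the stability constant with $L$ and with the fractional bandwidth is unknown. Finally, we do not know a polynomial-time algorithm that recovers every scene from $O(\sqrt L)$ pulses.

\end{document}
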